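# Estimation of the conditional stable tail dependence function under comonotone and countermonotone contamination

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the conditional stable tail dependence function when any proportion of the data, bounded away from one, consists of outliers lying on $r$ unknown monotone curves. The curves do not move with the covariate near the point of interest, and the clean data have a regular density. Our rank-based estimator differs by $O_{\mathbb P}(r/\sqrt{k\log k})$ from the empirical estimator based on the $k$ upper order statistics of the clean observations alone. Here $k$ grows at least like a power of the sample size $n$, and $r\le\log n$. Under a positivity condition on the tail density, no estimator improves on this order for $r\le\sqrt{\log k}$. In that case the clean estimator can be recovered to first order exactly when $r=o(\sqrt{\log k})$.

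**Keywords** Fréchet–Hoeffding bounds · Local estimation · Monotone subsequences · Robustness · Stable tail dependence function

## 1 Introduction

The stable tail dependence function of Huang (1992) describes how the components of a random vector become large together. It is estimated from a small part of the sample, which foreign observations can easily dominate. Let $Y=(Y^{(1)},Y^{(2)})$ be observed with a covariate $X\in\mathbb R^d$, whose density is bounded away from zero and infinity near a point $x_0$. The conditional distribution $F(\cdot|x)$ of $Y$ has unknown continuous margins $F_1(\cdot|x)$ and $F_2(\cdot|x)$. The target is
$$
L(y_1,y_2|x_0)=\lim_{p\downarrow0}p^{-1}\,\mathbb P\left(1-F_j(Y^{(j)}|x_0)\le py_j\text{ for }j=1\text{ or }2\,\middle|\,X=x_0\right).\tag{1}
$$

Goegebeur et al. (2023) estimate this function by minimum density power divergence. They prove weak convergence for clean samples, and they study robustness by simulating from
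$$
(1-\varepsilon)F(\cdot|x)+\varepsilon F_c(\cdot|x).\tag{2}
$$
They report good results for $\varepsilon=0.1$ but not for $\varepsilon=0.2$. One of their contaminants lives on the axes and the other on the diagonal, so these are the lower and the upper Fréchet–Hoeffding bound. Both have heavier tails than $F$. For every $\varepsilon>0$, the stable tail dependence function of (2) is therefore $y_1+y_2$ in the first case and $y_1\vee y_2$ in the second, and retains nothing of $L$. We ask how much contamination by Fréchet–Hoeffding bounds really costs when its proportion and its margins are unknown.

Call $\Gamma\subset\mathbb R^2$ *monotone* if $(v_1-v_1')(v_2-v_2')$ is nonnegative for all $v,v'\in\Gamma$, or nonpositive for all $v,v'\in\Gamma$. The distributions carried by such sets are the comonotone and the countermonotone ones. We observe $n$ independent pairs $(X_i,Y_i)$ with conditional law (2), where $\varepsilon$ may depend on $x$. Each pair is either *clean* or an *outlier*, and we are not told which.

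Let $\mathcal B$ be the ball of radius $h_n$ around $x_0$, and fix any $\bar\varepsilon\in(0,1)$. The class $\mathcal M_r$ consists of all $(\varepsilon,F_c)$ such that $\varepsilon(\cdot)\le\bar\varepsilon$ and some union $\Gamma_1\cup\dots\cup\Gamma_r$ of closed monotone sets carries $F_c(\cdot|x)$ for all $x\in\mathcal B$. The contamination may depend on $n$ and may have atoms. Its distribution along the sets may vary arbitrarily with $x$.

Our benchmark is an oracle that knows which observations are clean. Put $A(u):=\{v:v_1>u_1\text{ or }v_2>u_2\}$, and let $N^\circ(u)$ be the number of clean observations with $X_i\in\mathcal B$ and $Y_i\in A(u)$. The oracle computes the usual empirical estimator
$$
L_k^\circ(y_1,y_2):=\frac{N^\circ(u_1,u_2)}k,\qquad
\begin{aligned}u_1&:=\sup\{v:N^\circ(v,\infty)>ky_1\},\\ u_2&:=\sup\{v:N^\circ(\infty,v)>ky_2\}.\end{aligned}\tag{3}
$$
Our $k$ counts exceedances within $\mathcal B$, so it corresponds to $kh_n^d$ in Goegebeur et al. (2023).

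The obvious remedy is to delete the largest monotone subsets of the sample. However, $k$ clean points already contain monotone subsets with of order $\sqrt k$ points (Hammersley 1972). This is exactly the number of points that can shift the limit law of (3). We show that one can nevertheless go below this scale. Under the regularity and positivity conditions stated below, and for $r\le\sqrt{\log k}$, the smallest distance to the oracle attainable uniformly over $\mathcal M_r$ is of order $r/\sqrt{k\log k}$. In particular, both contamination schemes of Goegebeur et al. (2023) can be removed with no asymptotic bias and no increase in variance, for every $\varepsilon<1$.

The relation to earlier work is as follows. Dutang et al. (2014), Escobar-Bach et al. (2017, 2018) and Goegebeur et al. (2020) construct divergence-based robust estimators of extremal dependence. Bhattacharya et al. (2019) trim outliers adaptively in a univariate tail. To our knowledge, no estimator of $L$ has been shown to keep its limit law under a fixed proportion of outliers of the present kind.

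Our techniques are closer to work on detection. Arias-Castro et al. (2005, 2006) count points on curves in order to detect filaments in uniform noise. Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) test for a path with elevated mean $\mu$ in a Gaussian lattice of side $m$. They show that detection is possible if $\mu\sqrt{\log m}$ is large, and impossible if $\mu\log m\sqrt{\log\log m}\to0$. The insight that combining scales gains a factor $\sqrt{\log m}$ is theirs. For estimation we must also handle an unknown background and an arbitrary mass along the curve, and we need polynomially rare false alarms. We do so with a recursion modelled on hierarchical polymers (Cook and Derrida 1989).

For the lower bound we adapt the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). We obtain matching orders by placing outliers on only a part of the path. The lower bound therefore makes no claim about the lattice problem.

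Section 2 presents the estimator and its asymptotic properties, and Sect. 3 the lower bound. Section 4 checks the assumptions in two examples, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Estimation of $L(y_1,y_2|x_0)$ in case of monotone contamination

A singular monotone component of $F$ could not be told apart from contamination, so $F$ needs some regularity. Let $Z^{(j)}:=\operatorname{logit}F_j(Y^{(j)}|x_0)$, $j=1,2$.

**Assumption** $(\mathcal G)$ There are $M,\eta>0$ and $\kappa\in(0,1]$ such that, for $x,x'$ near $x_0$, the vector $Z$ has a positive density $g(\cdot|x)$ on $\mathbb R^2$ under $F(\cdot|x)$, and

1. $|\log g(z|x)-\log g(z'|x')|\le M(1+|z|+|z'|)^M(|z-z'|+\|x-x'\|^\eta)$;
2. $\int_{|z|>s}g(z|x)\,dz\le Me^{-s/M}$ for $s>0$;
3. $g(z|x_0)\le Me^{-(z_1\vee z_2)}\left(e^{-\kappa|z_1-z_2|}+e^{-\kappa|z_1\wedge z_2|}\right)$ for $z_1\vee z_2\ge0$.

The margins at $x_0$ are not restricted beyond continuity.

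**Assumption** $(\mathcal S)$ The integers $k$ and the radii $h_n$ satisfy $\liminf\log k/\log n>0$, $k/(nh_n^d)\to0$ and $h_n^\eta\log^Mn\to0$.

We start with a rough count. For a finite family $\mathcal P$ of points, let $\ell(\mathcal P)$ be the size of its largest monotone subfamily. Delete a largest monotone subfamily $\lceil3\log^2n\rceil$ times in succession, breaking ties by index. Let $\operatorname{pe}(\mathcal P)$ be the number of points left after this peeling.

Suppose that $\mathcal P$ consists of responses with covariate in $\mathcal B$, that $\mathcal P^\circ$ is its clean part, and that $r\le\log n$. Then
$$
|\operatorname{pe}(\mathcal P)-\#\mathcal P^\circ|\le4\,\ell(\mathcal P^\circ)\log^2n.\tag{4}
$$
Indeed, each round deletes at most $\ell(\mathcal P^\circ)$ clean points. While more than $2r\ell(\mathcal P^\circ)$ outliers remain, each round also deletes at least a fraction $1/(2r)$ of them, so at most $2r\ell(\mathcal P^\circ)$ survive.

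We use this count to calibrate a finer procedure. Set
$$
\delta:=k^{-2/3},\quad a:=\lceil k^{1/5}\rceil,\quad J:=\lceil\tfrac1{15}\log_2k\rceil,\quad T:=2^J,\quad\rho:=e^{\sqrt{\log k}},\quad\Psi(s):=\frac1{1+e^s}.
$$
We may assume that $n$ is even, since dropping one observation changes (3) by $O(1/k)$. Split the data into two halves. From the first, take two disjoint subsamples with independent Poisson$(n/6)$ sizes. Keeping only responses with covariate in $\mathcal B$, call these subsamples $\mathcal P_1$ and $\mathcal P_2$, and call the second half $\mathcal P_3$.

*Step 1: the grid.* Let $\hat n:=\operatorname{pe}(\mathcal P_1)$, $s_{-1}:=\infty$ and $s_i:=\log(\hat n\rho/k)-i\delta$ for $0\le i\le I$. Here $I$ is the smallest positive multiple of $a^2T$ with $s_I\le-\log\rho$. For $j=1,2$, put $u_{j,-1}:=\infty$, and let $u_{j,i}$ be the largest $u$ such that
$$
\operatorname{pe}\left(\mathcal P_1\cap\{v:u\le v_j<u_{j,i-1}\}\right)\ge w_i:=\hat n\{\Psi(s_i)-\Psi(s_{i-1})\}.
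$$
The strips $\{u_{j,i}\le v_j<u_{j,i-1}\}$, $1\le i\le I$, form a grid of *cells*. Group $a\times a$ cells into a *leaf*, $T\times T$ leaves into a *block*, and $a\times a$ blocks into a *district*. For a district $D$, put $\hat\lambda_D:=\operatorname{pe}(\mathcal P_1\cap D)/(a^2T)^2$. Call $D$ *dense* if $\hat\lambda_D\ge\delta^2k/\rho$.

*Step 2: flagging.* Let $B$ be a block in a dense district $D$. Put
$$
\lambda:=a^2\hat\lambda_D,\qquad m:=T^2\lambda,\qquad\theta:=\sqrt{c_0/(J\lambda)},\qquad c_0:=10^{-5}.
$$
Regard the leaves of $B$ as the bottom level of a quadtree. For a leaf $Q$, and for a square $Q$ with children $Q_1,\dots,Q_4$, define respectively
$$
V_Q:=(1+\theta)^{\#(\mathcal P_2\cap Q)}e^{-\theta\lambda},\qquad V_Q:=\frac16\sum_{i<i'}V_{Q_i}V_{Q_{i'}}.\tag{5}
$$
Flag $B$ if $\max_QV_Q\ge1.05$ or if $\#(\mathcal P_2\cap B)\ge m+8\sqrt{Jm}$.

*Step 3: counting.* Let $S$ be the union of the flagged blocks, $G$ the union of the other blocks in dense districts, and $O$ the rest of the plane. Estimate the number of clean points of $\mathcal P_3$ in $A(u)$ by
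$$
\operatorname{pe}(\mathcal P_3\cap A(u)\cap O)+3\sum_{\text{cells }c\subset A(u)\cap S}\hat\lambda_{D(c)}+\#(\mathcal P_3\cap A(u)\cap G),\tag{6}
$$
where $D(c)$ is the district containing $c$.

Exchange the roles of the two halves, and let $\widehat N(u)$ be the sum of the two versions of (6). Our estimator $\widehat L_k$ is (3) with $\widehat N$ in place of $N^\circ$. If a step cannot be carried out, set $\widehat L_k(y):=y_1+y_2$. The estimator depends on the responses only through their ranks and is computable in polynomial time. It uses neither $r$ nor $\varepsilon$.

**Theorem 1** *Under $(\mathcal G)$ and $(\mathcal S)$,*
$$
\lim_{C\to\infty}\limsup_{n\to\infty}\ \max_{1\le r\le\log n}\ \sup_{\mathcal M_r}\ \mathbb P\left(\sup_{y\in[0,1]^2}|\widehat L_k(y)-L_k^\circ(y)|>\frac{Cr}{\sqrt{k\log k}}\right)=0.
$$

The classical limit theory thus carries over to contaminated samples. Write $L:=L(\cdot|x_0)$, and let $\dot L_j$ be its right-hand partial derivatives.

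**Corollary 1** *Assume $(\mathcal G)$ and $(\mathcal S)$. Suppose that the error in (1) is $O(p^\beta)$ uniformly on $[0,1]^2$ for some $\beta>0$, and that $\dot L_j$ is continuous on $\{y_j>0\}$, $j=1,2$. Let $\sqrt k\{k/(nh_n^d)\}^\beta\to0$, $\sqrt k\,h_n^\eta\log^Mn\to0$ and $r=o(\sqrt{\log k})$. Then, along every sequence of contaminations in $\mathcal M_r$,*
$$
\sqrt k\,\{\widehat L_k(y)-L(y)\}\rightsquigarrow W(y)-\dot L_1(y)W(y_1,0)-\dot L_2(y)W(0,y_2)
$$
*in $\ell^\infty([0,1]^2)$, where $W$ is a centered Gaussian process with covariance $L(y)+L(y')-L(y\vee y')$.*

## 3 Optimality of the distance to the oracle

For the lower bound we need clean observations near the diagonal, among which outliers can hide.

**Assumption** $(\mathcal D)$ $\displaystyle\liminf_{t\to\infty}\ e^t\inf_{z\in[t-2,t+2]^2}g(z|x_0)>0$.

**Theorem 2** *Under $(\mathcal G)$, $(\mathcal S)$ and $(\mathcal D)$, there is $c>0$ such that, for every sequence of integers $r\ge1$,*
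$$
\liminf_{n\to\infty}\ \inf_{\widetilde L}\ \sup_{\mathcal M_r}\ \mathbb P\left(|\widetilde L-L_k^\circ(1,1)|\ge c\,\frac{r\wedge\sqrt{\log k}}{\sqrt{k\log k}}\right)\ge\frac13.
$$
*The infimum is over all estimators, including randomized ones and those that depend on $F$ and $r$.*

Under these assumptions, the order in Theorem 1 is exact for $r\le\sqrt{\log k}$. Moreover, an estimator equal to $L_k^\circ+o_{\mathbb P}(k^{-1/2})$ uniformly over $\mathcal M_r$ exists if and only if $r=o(\sqrt{\log k})$. Note that Theorem 2 concerns the distance to the oracle and not the distance to $L$.

## 4 Examples

We check $(\mathcal G)$ and $(\mathcal D)$ for the two simulation models of Goegebeur et al. (2023). Both of their contaminants belong to $\mathcal M_1$.

**Model 1.** Take the logistic copula with parameter $x\in[2,10]$ and margins free of $x$. With $b_j:=\log(1+e^{-z_j})$ and $b:=(b_1^x+b_2^x)^{1/x}$,
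$$
g(z|x)=(1-e^{-b_1})(1-e^{-b_2})\,e^{-b}(b_1b_2)^{x-1}b^{1-2x}(b+x-1).
$$
Both $b_j$ and $\log b_j$ are Lipschitz in $z_j$. Hence $\nabla_z\log g$ is bounded and $\partial_x\log g=O(1+|z|)$. The margins of $Z$ are standard logistic.

**Model 2.** Let $Y^{(j)}=|\xi_j|^{\gamma_j(x)}$, where $\xi$ is standard bivariate Cauchy and the $\gamma_j$ are positive and Lipschitz. Put $\psi(s):=\log\tan\{\frac\pi2\Psi(-s)\}$, $c_j:=\gamma_j(x_0)/\gamma_j(x)$ and $v_j:=c_j\psi(z_j)$. Then
$$
g(z|x)=\frac2\pi\,c_1c_2\,\psi'(z_1)\psi'(z_2)\,\frac{e^{v_1+v_2}}{(1+e^{2v_1}+e^{2v_2})^{3/2}}.
$$
The functions $\psi(s)-s$, $\log\psi'$ and $(\log\psi')'$ are bounded, and the logarithm of the last factor is Lipschitz in $v$.

This gives parts 1 and 2 of $(\mathcal G)$ in both models. The formulas also show that $g(z|x_0)\le Ce^{-2z_1+z_2}$ for $z_1\ge z_2\vee0$, with the symmetric bound for $z_2\ge z_1\vee0$, and that $g(\cdot|x_0)$ is of exact order $e^{-t}$ on $[t-2,t+2]^2$. Thus part 3 holds with $\kappa=1$, and $(\mathcal D)$ holds.

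## 5 Concluding remarks

For regular clean distributions, outliers on a few monotone curves need not affect the limit law of the estimator, however many there are. Several questions remain open.

- Finite samples. The constants in Step 2 were chosen for the proofs, and the gain is logarithmic. We make no claim about performance at moderate sample sizes.
- Moving curves. If the sets $\Gamma_i$ vary with $x$ inside $\mathcal B$, the pooled outliers fill a band. Our results do not cover this case.
- Many curves. For $r$ of larger order than $\sqrt{\log k}$, we have not determined the exact distance to the oracle.

## Appendix

Throughout, $n$ is large, $c$ and $C$ are positive constants that may change, and all bounds are uniform over $\mathcal M_r$ with $r\le\log n$. We often use that a monotone set meets at most $2p-1$ rectangles of a $p\times p$ grid.

Let $\Lambda$ be the mean measure of the clean responses with covariate in $\mathcal B$. Denote its total mass by $\bar n\asymp nh_n^d$, and put $t:=\log(\bar n/k)$. When dealing with clean points we work on the $z$-scale, which preserves rectangles and monotone sets. On this scale $\Lambda$ has a density $f$, a mixture of the $g(\cdot|x)$ multiplied by $\bar n$.

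By part 2 of $(\mathcal G)$, there is a square $\Omega=[-C_0\log n,C_0\log n]^2$, with $C_0\ge3$, outside which both $f$ and $\bar ng(\cdot|x_0)$ have mass at most $n^{-10}$. By part 1 and $(\mathcal S)$, uniformly on $\Omega$,
$$
f=(1+o(1))\,\bar n\,g(\cdot|x_0),\qquad\log f\text{ is }(C\log^Mn)\text{-Lipschitz}.\tag{7}
$$

### Auxiliary results on the grid

**Lemma 1** *Let $\mathcal P^\circ$ be the clean part of $\mathcal P_1$, of $\mathcal P_3$, or of all responses with covariate in $\mathcal B$. Let $w=1/6$, $1/2$ or $1$ accordingly. With probability tending to one, all rectangles $R$ satisfy*
$$
|\#(\mathcal P^\circ\cap R)-w\Lambda(R)|+\ell(\mathcal P^\circ\cap R)\le\sqrt{1+\Lambda(R)}\,\log^Cn,
$$
*and moreover $\ell(\mathcal P^\circ\cap\{f\le7k/\rho\})\le\sqrt{k/\rho}\,\log^Cn$.*

*Proof.* We may assume that all clean points lie in $\Omega$. Suppose that $f\le\phi$ on a subset $E$ of a rectangle $R$ of area $|R|$. The expected number of monotone subfamilies of size $l$ in $E$ is at most $2(\phi|R|)^l/(l!)^2$. This is at most $2^{1-l}$ for $l\ge6\sqrt{\phi|R|}$. Hence
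$$
\ell(\mathcal P^\circ\cap E)\le6\sqrt{\phi|R|}+\log^2n\tag{8}
$$
except with probability smaller than any power of $1/n$. Taking $R=\Omega$ gives the last claim.

By (7), $\Omega$ can be cut into at most $\log^Cn$ squares, on each of which $\max f\le2\min f$. Refine this partition to a mesh with $n^{O(1)}$ lines, whose strips have $\Lambda$-mass at most one. For each mesh rectangle, apply Bernstein's inequality to its count and (8) to its intersection with each square. Then take a union bound. Any rectangle in $\Omega$ lies between two mesh rectangles whose masses differ by at most four. $\square$

**Lemma 2** *Put $\omega:=k^{-1/7}$. With probability tending to one, Step 1 can be carried out and the following hold uniformly.*

(a) *The $z$-coordinate of $u_{j,i}$ is $s_i+o(1)$, and each strip of the grid has $z$-width $(1+o(1))\delta$.*

(b) *Each cell $c$ of a dense district $D$ satisfies $\Lambda(c)/6=\hat\lambda_D(1+O(\omega))$.*

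(c) *On the other districts, $f\le7k/\rho$.*

*Proof.* By (4) and Lemma 1, we may assume that for all rectangles
$$
|\operatorname{pe}(\mathcal P_1\cap R)-\Lambda(R)/6|\le\sqrt{1+\Lambda(R)}\,\log^Cn.\tag{9}
$$
In particular $6\hat n=\bar n(1+O(\omega))$. Also $w_i\ge c\delta k/\rho=k^{1/3-o(1)}$ for all $i$.

The peeled count of the $i$th strip is at least $w_i$. It is less than $w_i$ once the lower edge is removed, which does not change the $\Lambda$-mass. By (9), the strip therefore has mass $6w_i(1+O(\omega))$.

Summing, the mass above $u_{j,i}$ is $\bar n\Psi(s_i)(1+O(\omega))$. Since $1-\Psi(s_i)\ge c/\rho$, the mass below it is $\bar n(1-\Psi(s_i))(1+o(1))$. This is of larger order than $w_{i+1}\le\bar n\delta$, so the next grid point exists by (9). The margins of $g(\cdot|x_0)$ have survival function $\Psi$, so (7) now gives (a).

A district has side of order $a^2T\delta\asymp k^{-1/5}$. Across it, the numbers $w_i$ vary by a factor $1+O(\omega)$. By (7), so do $f$ and the marginal densities of $f1_\Omega$. Hence the widths of its strips in each direction, and then the masses of its cells, agree up to a factor $1+O(\omega)$. The threshold for $\operatorname{pe}(\mathcal P_1\cap D)$ that defines a dense district is $k^{3/5-o(1)}$. Thus (9) yields (b) and (c). $\square$

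### Behavior of the flagging rule

**Lemma 3** *Apply Step 2 to a block $B$ whose leaf counts are independent Poisson variables with means $\lambda_Q+\nu(Q)$, where $\nu$ is a finite measure. Assume that $J$ is large, $\lambda\ge J^2$ and $|\lambda_Q-\lambda|\le\sqrt\lambda/T$ for every leaf $Q$.*

(a) *If $\nu(B)=0$, then $B$ is flagged with probability at most $T^{-20}$.*

(b) *If $\nu'\le\nu$ is a measure carried by one monotone set, then $\nu'(B)\,\mathbb P(B\text{ is not flagged})\le C\sqrt{m/J}$.*

*Proof.* Define $U_Q$ as $V_Q$, but with $e^{-\theta\lambda_Q}$ at the leaves. Each $V_Q$ is a homogeneous polynomial in the leaf values, with positive coefficients and degree at most $T$. Therefore
$$
|\log(V_Q/U_Q)|\le\theta\sqrt\lambda=\sqrt{c_0/J}.\tag{10}
$$
Also $|\sum\lambda_Q-m|\le\sqrt m$. Put $\alpha:=3c_0/J$, and number the levels from $0$ (the leaves) to $J$ (the block).

(a) Let $\alpha_0:=2c_0/J$ and $\alpha_{j+1}:=\alpha_j+\alpha_j^2$. Since $1/\alpha_{j+1}\ge1/\alpha_j-1$, we have $\alpha_j\le\alpha$ for $j\le J$. We claim that, at level $j$,
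$$
\mathbb EU_Q^q\le\exp\left\{\alpha_j\tbinom q2\right\}\quad\text{for integers }0\le q\le1/\alpha.\tag{11}
$$
For a leaf, the left side equals $\exp[\lambda_Q\{(1+\theta)^q-1-q\theta\}]$. The claim follows because $q\theta=O(J^{-1/2})$.

For the induction step let $q\ge2$, the other cases being trivial. Let $\pi_1,\dots,\pi_q$ be independent uniformly chosen pairs of children. Expanding the $q$th power of (5) and using the independence of the children gives
$$
\mathbb EU_Q^q\le\mathbb E\exp\Big\{\alpha_j\sum_{i<i'}|\pi_i\cap\pi_{i'}|\Big\}.
$$
The vector $\sigma_i:=1_{\pi_i}-\frac12(1,1,1,1)$ is uniform on three orthonormal vectors and their negatives, and $|\pi_i\cap\pi_{i'}|=1+\langle\sigma_i,\sigma_{i'}\rangle$. Identify their span with $\mathbb R^3$. Comparing power series gives
$$
\mathbb Ee^{\langle v,\sigma_i\rangle}=\tfrac13\textstyle\sum_l\cosh v_l\le e^{|v|^2/6}.
$$
With $\xi$ standard normal in $\mathbb R^3$, it follows that
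$$
\mathbb Ee^{\alpha_j\sum_{i<i'}\langle\sigma_i,\sigma_{i'}\rangle}
=e^{-\alpha_jq/2}\,\mathbb Ee^{\sqrt{\alpha_j}\langle\xi,\sum\sigma_i\rangle}
\le e^{-\alpha_jq/2}\left(1-\frac{\alpha_jq}3\right)^{-3/2}\le e^{\alpha_j^2q^2/6}.
$$
Since $q^2/6\le\binom q2$, this proves (11).

Markov's inequality with $q=\lceil1/(30\alpha)\rceil$ gives $\mathbb P(U_Q\ge1.04)\le e^{-1/(1500\alpha)}\le e^{-20J}$. By Bernstein's inequality, the total count reaches its threshold with probability at most $e^{-20J}$. There are fewer than $2T^2$ squares, so (a) follows from (10).

(b) Flagging is an increasing event in the counts, so we may replace $\nu$ by any smaller measure. In particular, we take $\nu=\nu'$.

If $\nu(B)\le25\sqrt{m/(c_0J)}$, there is nothing to prove. If $\nu(B)\ge18\sqrt{Jm}$, Chebyshev's inequality for the total count bounds the probability of no flag by $4(2m+\nu(B))/\nu(B)^2$, which suffices. In the remaining range it is enough to show that this probability is $O(1/J)$.

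*The means.* Put $\mu_Q:=\mathbb EU_Q-1\ge0$. For a leaf, $\mu_Q=e^{\theta\nu(Q)}-1$. For any other square, with $\Sigma:=\sum_i\mu_{Q_i}$,
$$
\mu_Q=\frac\Sigma2+\frac1{12}\Big(\Sigma^2-\sum_i\mu_{Q_i}^2\Big).\tag{12}
$$
We claim that $\max_Q\mu_Q>1/10$. Suppose not. Then (12) gives $\Sigma\le1/5$ and $\mu_Q\le31\Sigma/60$, whence $\Sigma^2\ge3\mu_Q^2$. Summing over the squares of level $j$, define
$$
e_j:=2^{j-J}\sum\mu_Q,\qquad e_j':=2^{j-J}\sum\mu_Q^2,\qquad b_j:=e_j-e_j'/6.
$$
Then $59e_j/60\le b_j\le e_j$. By (12), $e_{j+1}\ge e_j+e_{j+1}'/4-e_j'/6$, that is,
$$
b_{j+1}\ge b_j+e_{j+1}'/12.
$$
At most $2^{J-j+1}$ squares of level $j$ have $\mu_Q>0$, so $e_j^2\le2e_j'$ by the Cauchy–Schwarz inequality. Consequently
$$
b_{j+1}-b_j\ge b_{j+1}^2/24\ge b_jb_{j+1}/24,
$$
and so $1/b_j-1/b_{j+1}\ge1/24$. Summing over $j$ gives $b_0\le24/J$. Hence $\theta\nu(B)/T\le e_0\le25/J$. This says that $\nu(B)\le25\sqrt{m/(c_0J)}$, a contradiction.

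By continuity, we may now multiply $\nu$ by a constant in $(0,1)$ so that $\max_Q\mu_Q=1/10$.

*The variances.* We show by induction that $v_Q:=\operatorname{Var}U_Q\le10\alpha$. For a leaf,
$$
v_Q=(1+\mu_Q)^2\left(e^{\theta^2(\lambda_Q+\nu(Q))}-1\right)\le2\alpha,
$$
because $\theta\nu(Q)\le1/10$ and $\theta=O(J^{-3/2})$. For any other square, (5) and independence give
$$
v_Q\le0.55^2\sum_iv_{Q_i}+\frac1{36}\sum_{i<i'}v_{Q_i}v_{Q_{i'}}.
$$
A monotone set misses at least one of the four children. By (11), that child has variance at most $e^\alpha-1\le2\alpha$. Thus $v_Q\le0.3025\cdot32\alpha+17\alpha^2\le10\alpha$.

At a square with $\mu_Q=1/10$, Chebyshev's inequality gives $\mathbb P(U_Q<1.06)\le C\alpha$. Together with (10), this completes the proof. $\square$

### Proof of Theorem 1

Choose $u^*$ with both $z$-coordinates equal to $t-1$, and put $A^*:=A(u^*)$. We first prove that
$$
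\Delta:=\sup_{u\ge u^*}|\widehat N(u)-N^\circ(u)|=O_{\mathbb P}\left(r\sqrt{k/\log k}\right),\tag{13}
$$
where the coordinates of $u$ may be infinite.

It suffices to treat one version of (6). Up to an event of vanishing probability, $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$ are independent, and the first two are Poisson processes with mean measure $(\Lambda+\nu_1+\dots+\nu_r)/6$, where $\nu_i$ is carried by $\Gamma_i$. We condition on a $\mathcal P_1$ for which the conclusions of Lemma 2 hold.

Call a block *relevant* if it lies in a dense district and meets $A^*$. Such a block has side of order $k^{-2/5}$ and lies in $\{z_1\vee z_2\ge t-2\}$. There $f\le Ck$, by (7) and part 3 of $(\mathcal G)$. Hence $m\asymp\Lambda(B)\le Ck^{1/5}$, while $\lambda\ge k^{1/15}/\rho\ge J^2$. Since $\omega\sqrt m\to0$, Lemma 2(b) shows that Lemma 3 applies to every relevant block.

We compare each term of (6) with the corresponding clean count.

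*The set $O$.* The set $O\cap A^*$ is covered by the following sets:

- the two half-planes above the grid, which have mass $O(k/\rho)$;
- the rectangle $\{z_1\ge t-1,\ z_2\le1-\log\rho\}$ and its mirror image, which have mass $O(k/\rho^\kappa)$ by part 3 of $(\mathcal G)$;
- the districts that are not dense, on which $f\le7k/\rho$.

By Lemma 1 and (4), the error of the first term is at most $\sqrt{k/\rho^\kappa}\log^Cn=o(\sqrt{k/\log k})$.

*The set $S$.* There are $O(k^{4/5}\log^2n)$ blocks, and $T^{-20}\le k^{-4/3}$. By Lemma 3(a), with probability tending to one, every flagged relevant block meets some $\Gamma_i$. There are then $O(rk^{2/5}\log n)$ such blocks, with total $\Lambda$-mass at most $k^{3/5}\log^Cn$.

Let $S(u)$ be the union of the cells contained in $A(u)\cap S$. By Lemma 2(b), the second term of (6) differs from $\Lambda(S(u))/2$ by at most $k^{3/5-1/7}\log^Cn$.

There are at most $k^2$ distinct sets $S(u)$, and they are independent of $\mathcal P_3$. By Bernstein's inequality, with probability tending to one, their clean counts all lie within $k^{3/10}\log^Cn$ of $\Lambda(S(u))/2$.

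The rest of $A(u)\cap S$ lies in two strips of mass $O(k\delta)$. By Lemma 1, these contain $O(k^{1/3})$ clean points. All three errors are $o(\sqrt{k/\log k})$.

*The set $G$.* The error is at most the number of outliers of $\mathcal P_3$ in relevant blocks that are not flagged. By Lemma 3(b), its expectation is at most
$$
\frac12\sum_{i=1}^r\sum_B\nu_i(B)\,\mathbb P(B\text{ is not flagged})\le\frac C{\sqrt J}\sum_{i=1}^r\ \sum_{B\cap\Gamma_i\ne\emptyset}\sqrt{\Lambda(B)},
$$
where $B$ ranges over the relevant blocks. Among the blocks that meet a given unit square on the $z$-scale, $O(k^{2/5})$ meet $\Gamma_i$. Each has area $O(k^{-4/5})$. Summing over unit squares and using part 3 of $(\mathcal G)$, we bound the inner sum by
$$
C\sqrt{\bar n}\sum_{p\ge t-3}e^{-p/2}\sum_{q\in\mathbb Z}\left(e^{-\kappa|p-q|/2}+e^{-\kappa|q|/2}\right)\le C\sqrt k.
$$
Markov's inequality now gives (13).

It remains to pass to the thresholds. Write $N_1^\circ(v):=N^\circ(v,\infty)$ and $N_2^\circ(v):=N^\circ(\infty,v)$. With probability tending to one, $N_j^\circ(u_j^*)\ge2k$ and $\Delta<k/2$. The thresholds $\hat u_j$ computed from $\widehat N$ then satisfy $\hat u_j\ge u_j^*$.

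Since $N_j^\circ$ has unit jumps, the definition of $\hat u_j$ gives $|N_j^\circ(\hat u_j)-ky_j|\le\Delta+1$. So at most $\Delta+2$ clean points separate $\hat u_j$ from the oracle threshold $u_j$. Therefore $\sup_y|\widehat L_k(y)-L_k^\circ(y)|\le(3\Delta+4)/k$. $\square$

### Proof of Corollary 1

By Theorem 1, it suffices to treat $L_k^\circ$. Condition on the number $n'$ of clean observations with covariate in $\mathcal B$, and note that $n'/\bar n\to1$ in probability. With probability tending to one, $L_k^\circ$ is determined by the clean points in $A^*$.

Collapse the complement of $A^*$ to a single point. By (7), the squared Hellinger distance between the resulting images of $f/\bar n$ and $g(\cdot|x_0)$ is at most
$$
C\left(kh_n^{2\eta}\log^{2M}n+n^{-10}\right)/\bar n=o(1/\bar n).
$$
The law of $L_k^\circ$ is thus within $o(1)$, in total variation, of its law under $n'$ independent draws from $F(\cdot|x_0)$.

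For such draws, Theorem 4.6 of Einmahl et al. (2012) gives the stated limit. That theorem requires the $O(p^\beta)$ bound, the continuity of $\dot L_j$ on $\{y_j>0\}$, $k\to\infty$ and $k=o(n'^{\,2\beta/(1+2\beta)})$, all of which hold here. Their estimator differs from (3) by $O(1/k)$. $\square$

### An unpredictable increasing set

**Lemma 4** *Let $K\ge1$ and $H=2^K$. There is a random set $\mathcal I\subset\{1,\dots,H\}\times\{1,\dots,14H\}$ of $H/2$ points, strictly increasing in both coordinates, such that for an independent copy $\mathcal I'$,*
$$
\mathbb E(1+x)^{\#(\mathcal I\cap\mathcal I')}\le1+16x\qquad\text{for }0\le x\le c/K.
$$

*Proof.* Attach independent standard normal variables $\zeta_Q$ to the dyadic intervals $Q\subset\{1,\dots,H\}$. Let $\phi(0)$ be uniform on $[0,H]$ and independent of them. Put
$$
\xi(i):=K^{-1/2}\sum_{Q\ni i}\zeta_Q,\qquad\phi(i):=\phi(0)+\sum_{p=1}^i\{7+\xi(p)\}.
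$$
Call $i$ *good* if $\sum_{i'<p\le i}|\xi(p)|\le6(i-i')$ for all $0\le i'<i$. For good $i$ we have $1\le\phi(i)\le14H$, and $\phi(i)\ge\phi(i')+1$ for all $i'<i$.

Working from the right, we can cover the bad indices by disjoint intervals on which $|\xi|$ has average above $6$. Their number is therefore at most $\sum_i|\xi(i)|/6$. This has mean below $H/4$, since $\operatorname{Var}\xi(i)\le2$. So with probability at least $1/2$ there are at least $H/2$ good indices. Condition on this event, and let $\mathcal I$ consist of the points $(i,\lfloor\phi(i)\rfloor)$ for the first $H/2$ good indices.

With $\phi$ and $\phi'$ independent and unconditioned, we have for $l\ge1$
$$
\mathbb E\binom{\#(\mathcal I\cap\mathcal I')}l\le4\sum_{i_1<\dots<i_l}\mathbb P\left(|\phi(i_p)-\phi'(i_p)|<1,\ 1\le p\le l\right).\tag{14}
$$
Fix $\phi'$. For $p<l$, let $I_p:=(i_p,i_{p+1}]$, $d_p:=|I_p|$ and $\xi(I_p):=\sum_{i\in I_p}\xi(i)$. The event in (14) confines each $\xi(I_p)$ to a given interval of length $4$. Given $\xi$, it also confines $\phi(0)$ to an interval of length $2$.

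Order the $I_p$ by decreasing length, breaking ties from the left. Let $\sigma_p^2$ be the conditional variance of $\xi(I_p)$ given the sums over the earlier intervals in this order. The probability in (14) is then at most $(2/H)\prod_{p<l}(2/\sigma_p)$.

Consider the nearest earlier interval on each side of $I_p$, where one exists. Let $D_p\ge d_p$ be the smallest of their lengths, with $D_p:=H$ if there is none. We claim that
$$
\sigma_p^2\ge c\,d_p^2\,\frac{1+\log_2(D_p/d_p)}K.\tag{15}
$$

Choose a dyadic $Q_0\subset I_p$ with $|Q_0|\ge d_p/4$. Let $Q_0\subset\dots\subset Q_s$ be all the dyadic intervals that contain $Q_0$ and have length at most $D_p$. Then $2(s+1)\ge1+\log_2(D_p/d_p)$.

The function $\sum_{i\le s}1_{Q_i}$ has total sum at most $2D_p$. Among the earlier intervals, its support can meet only the two nearest ones. Each of these contains a dyadic interval of length at least $D_p/4$. Subtract the multiple of its indicator that makes the sum over that earlier interval zero. The multiplier is at most $8$.

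We obtain a function $\sum c_Q1_Q$ with $\sum c_Q^2\le s+129$. Its sum over every earlier interval is zero, and its sum over $I_p$ is at least $(s+1)d_p/4$. Hence the Gaussian variable $\sum c_Q\zeta_Q$ is independent of the earlier sums, and its covariance with $\xi(I_p)$ is at least $K^{-1/2}(s+1)d_p/4$. By the Cauchy–Schwarz inequality,
$$
\sigma_p^2\ge\frac{(s+1)^2d_p^2}{16K(s+129)},
$$
which proves (15).

To sum over $(d_p)$, use its Cartesian tree (Vuillemin 1980). The root is the first interval in our order, and the two subtrees are built recursively from the intervals to its left and to its right. There are at most $4^{l-1}$ such trees. Except at the root, $D_p$ is the length of the parent of $I_p$. For a fixed tree, sum over the lengths from the leaves upwards. Each summation contributes at most
$$
\max_{D\le H}\sum_{d\le D}\frac{C\sqrt K}{d\sqrt{1+\log_2(D/d)}}\le C\sqrt K\sum_{s=0}^K\frac1{\sqrt{1+s}}\le CK.
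$$
The sum over $i_1$ contributes a factor $H$. So (14) is at most $8(CK)^{l-1}$, and the binomial theorem completes the proof. $\square$

### Proof of Theorem 2

The classes $\mathcal M_r$ increase with $r$, so we may assume that $r\le\sqrt{\log k}$. Let $\mathbb P_0$ be the uncontaminated model, and compute $\bar n$ and $t$ under it. We work on the $z$-scale, from which the responses are recovered almost surely by the marginal quantile functions at $x_0$. Choose $H=2^K$ with $k^2\le H<2k^2$.

*The contamination.* Cut $[t+1,t+2]\times[t-2,t-1]$ into $2r\times2r$ equal squares. Retain the $r^2$ squares with indices $(i,i+l)$, where $1\le i\le r$ and $0\le l<r$. Cut each of these into $H\times14H$ boxes, and select boxes according to an independent copy of $\mathcal I$.

Pick one uniform point in each selected box, and let $F_c$ be uniform on these points. For each $l$ the points form an increasing set. Put
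$$
m:=c_1r\sqrt{k/K},\qquad\varepsilon(x):=(m/\bar n)\,1_{\mathcal B}(x),
$$
where $c_1$ is a small constant. This defines a random element of $\mathcal M_r$. Let $\mathbb P_1$ be the resulting mixture.

*Distance between the hypotheses.* Let $q$ be the uniform density on the selected boxes, and let $\mathbb P_1'$ be the mixture obtained with $q$ in place of $F_c$. The two mixtures can be coupled to agree unless two outliers fall in the same box. This has probability $O(m^2/(r^2H))=o(1)$.

Let $q'$ be an independent copy of $q$, and let $\Xi$ be the number of boxes they share. Each box has area $1/(56r^2H^2)$, and $q=112H$ on its support. Hence $\int qq'=224\,\Xi/r^2$. By $(\mathcal D)$ and part 1 of $(\mathcal G)$, we have $g(z|x)\ge ck/\bar n$ on $[t-2,t+2]^2$ for $x\in\mathcal B$. The usual second moment calculation (Ingster and Suslina 2003) for the laws of the observed data, followed by Lemma 4 in each of the $r^2$ squares, gives
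$$
1+\chi^2(\mathbb P_1',\mathbb P_0)\le\mathbb E\left(1+\frac{Cm^2}{nk}\int qq'\right)^n\le\mathbb Ee^{Cc_1^2\Xi/K}\le\left(1+\frac{Cc_1^2}K\right)^{r^2}.
$$
Since $r^2\le K$, this is at most $5/4$ for small $c_1$. The total variation distance between the laws of the data under $\mathbb P_0$ and $\mathbb P_1$ is then at most $1/4+o(1)$.

*Distance between the oracles.* Let $L^{\rm all}$ be (3) at $(1,1)$, computed from all observations with covariate in $\mathcal B$. Under $\mathbb P_0$ it equals $L_k^\circ(1,1)$. Under $\mathbb P_1$, the following hold with probability tending to one:

- the number $m'$ of outliers lies in $[m/2,2m]$;
- in each coordinate, the clean order statistics with ranks $k-m'$ to $k$ from the top equal $t+o(1)$.

All outliers are then among the top $k$ observations in the first coordinate, and none is among the top $k$ in the second. Consequently,
$$
k\{L^{\rm all}-L_k^\circ(1,1)\}=\#\{\text{clean points}:k-m'<\operatorname{rank}_1\le k,\ \operatorname{rank}_2\le k\},
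$$
where ranks are counted from the top among the clean points.

Let $I'\subset[t-1,t+1]$ be the interval spanned by the first coordinates with ranks in $(k-m',k]$. By Lemma 1, $\Lambda(I'\times\mathbb R)\ge m/4$, so (7) gives $|I'|\ge cm/k$. Then $(\mathcal D)$ gives $\Lambda(I'\times[t+1,t+2])\ge cm$. A second application of Lemma 1 shows that the count above is at least $cm$.

Thus $L^{\rm all}-L_k^\circ(1,1)\ge2\tau$ with $\mathbb P_1$-probability tending to one, where $\tau:=cr/\sqrt{k\log k}$. For any estimator $\widetilde L$,
$$
\begin{aligned}
&\mathbb P_0\big(|\widetilde L-L_k^\circ(1,1)|\ge\tau\big)+\mathbb P_1\big(|\widetilde L-L_k^\circ(1,1)|\ge\tau\big)\\
&\qquad\ge\mathbb P_0\big(|\widetilde L-L^{\rm all}|\ge\tau\big)+\mathbb P_1\big(|\widetilde L-L^{\rm all}|<\tau\big)-o(1)\ge\tfrac34-o(1).
\end{aligned}
$$
Each probability in the first line is at most the supremum over $\mathcal M_r$. That supremum is therefore at least $3/8-o(1)$. $\square$

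## References

Arias-Castro, E., Donoho, D. L., Huo, X., Tovey, C. A. (2005). Connect the dots: How many random points can a regular curve pass through? *Advances in Applied Probability, 37*, 571–603.

Arias-Castro, E., Donoho, D. L., Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Annals of Statistics, 34*, 326–349.

Arias-Castro, E., Candès, E. J., Helgason, H., Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics, 36*, 1726–1757.

Benjamini, I., Pemantle, R., Peres, Y. (1998). Unpredictable paths and percolation. *Annals of Probability, 26*, 1198–1211.

Bhattacharya, S., Kallitsis, M., Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. *Electronic Journal of Statistics, 13*, 1872–1925.

Chatterjee, S., Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Annals of Applied Probability, 28*, 2635–2663.

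Cook, J., Derrida, B. (1989). Polymers on disordered hierarchical lattices: A nonlinear combination of random variables. *Journal of Statistical Physics, 57*, 89–139.

Dutang, C., Goegebeur, Y., Guillou, A. (2014). Robust and bias-corrected estimation of the coefficient of tail dependence. *Insurance: Mathematics and Economics, 57*, 46–57.

Einmahl, J. H. J., Krajina, A., Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. *Annals of Statistics, 40*, 1764–1793.

Escobar-Bach, M., Goegebeur, Y., Guillou, A., You, A. (2017). Bias-corrected and robust estimation of the bivariate stable tail dependence function. *TEST, 26*, 284–307.

Escobar-Bach, M., Goegebeur, Y., Guillou, A. (2018). Local robust estimation of the Pickands dependence function. *Annals of Statistics, 46*, 2806–2843.

Goegebeur, Y., Guillou, A., Ho, N. K. L., Qin, J. (2020). Robust nonparametric estimation of the conditional tail dependence coefficient. *Journal of Multivariate Analysis, 178*, 104607.

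Goegebeur, Y., Guillou, A., Qin, J. (2023). Robust estimation of the conditional stable tail dependence function. *Annals of the Institute of Statistical Mathematics, 75*, 201–231.

Häggström, O., Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Annals of Probability, 26*, 1212–1231.

Hammersley, J. M. (1972). A few seedlings of research. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, 1*, 345–394.

Huang, X. (1992). *Statistics of bivariate extreme values*. PhD thesis, Erasmus University Rotterdam.

Ingster, Yu. I., Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Vuillemin, J. (1980). A unifying look at data structures. *Communications of the ACM, 23*, 229–239.
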